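# Number of Copositivity Conditions Needed in Global Optimality Criteria for Concave Quadratic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Danninger's criterion decides whether a Karush–Kuhn–Tucker point maximizes a convex quadratic function under $m$ linear constraints in $\mathbb R^n$ by at most $m-1$ copositivity conditions of order $n$. We prove worst-case lower bounds at vertices of polytopes. They hold for every list of matrix conditions that is fixed before the objective is known and whose matrices are rational functions of bounded degree in the objective data. For fixed $n\ge5$, order $n$ requires $(1-o(1))m$ conditions. For fixed $n$ and $1\le p\le(n+1)/3$, order $n+1-p$ requires $\Theta(m^p)$ conditions. If one may only delete conditions from Danninger's list, the worst case over all dimensions and all, possibly degenerate, vertices is $m-\log_\varphi m+O(\log\log m)$, where $\varphi$ is the golden ratio.

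**Key Words.** Copositive matrices, concave minimization, global optimality conditions, lower bounds, polytopes.

## 1. Introduction

A convex quadratic function may have many local maxima on a polytope in $\mathbb R^n$. Danninger (Ref. 1; see also Ref. 2) showed that the global ones can be recognized by copositivity conditions of order $n$, the order that occurs in second-order local conditions. With $m$ constraints, at most $m-1$ conditions are used. On the other hand, homogenization gives a single condition of order $n+1$ (see, e.g., Ref. 3). This raises the question of how many conditions are needed when their order is prescribed.

We study this question for arbitrary properties of symmetric matrices. The list of conditions may depend in any way on the constraints and on the vertex under examination. The objective may enter only through the matrices, as rational functions of bounded degree. In this class, Danninger's count is asymptotically optimal in every fixed dimension $n\ge5$. Moreover, for fixed $n$, each unit by which the order is lowered from $n+1$ costs a factor of order $m$, down to order $2(n+1)/3$.

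We know of no earlier lower bounds for such criteria. The closest work concerns transversals of polytopes or, dually, sets of facets that cover all vertices (Refs. 4–6). Dobbins and Lee (Ref. 6) showed that, for $n\ge5$, almost all facets may be needed. We use their construction and extend it from lines to polynomial curves. By itself, it restricts only criteria that inspect facets. The main new step is that, on a polytope in general position, an arbitrary matrix condition of order $r\geq 2$ controls only the vertices on a bounded number of faces of dimension less than $r$.

Section 2 defines the criteria and gives the upper bounds. Section 3 describes the vertices that one condition can control, and Section 4 derives the lower bounds. In Section 5, we estimate how many of Danninger's own conditions can be deleted.

## 2. Optimality Criteria and Faces of the Feasible Set

We consider the problem

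$$h(x)=(1/2)x^TQx+c^Tx\to\max,\qquad x\in C=\{x\in\mathbb R^n:Ax\le b\},\tag{1}$$

where $Q$ is symmetric and positive semidefinite, and $A$ has rows $a_1^T,\dots,a_m^T$. Throughout, $C$ is bounded and has interior points, and the point under examination is a vertex $\bar x$. We move this vertex to the origin $o$. This replaces $c$ by $Q\bar x+c$, which is an invertible linear change of the data $(Q,c)$. Now $b\ge o$, and by convexity $o$ is a global solution iff $h(v)\le0$ for all vertices $v$.

Let $I(x)=\{i:a_i^Tx=b_i\}$ be the active set of $x$. For a set $J$ of rows, put

$$H_J=\{x\in\mathbb R^n:a_i^Tx=b_i,\ i\in J\},\qquad H_i=H_{\{i\}}.$$

The rows in $I(o)$ are called binding. They define the tangent cone $\Gamma=\{d:a_i^Td\le0,\ i\in I(o)\}$. For a nonbinding row $i$, let

$$\Gamma_i=\{d\in\Gamma:a_i^Td\ge0,\ b_ja_i^Td\ge b_ia_j^Td\text{ for all }j\notin I(o)\},$$

$$Q_i=-a_ic^T-ca_i^T-b_iQ.$$

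By Theorem 4.1 of Ref. 1, a Karush–Kuhn–Tucker point $o$ is a global solution iff

$$d^TQ_id\ge0,\qquad\text{for all }d\in\Gamma_i,\tag{2}$$

holds for every $i\notin I(o)$. The further condition in Ref. 1, on the recession cone, is void for bounded $C$.

**Lemma 2.1.** Condition (2) holds iff $h\le0$ on $C\cap H_i$.

**Proof.** If $d\in\Gamma_i\setminus\{o\}$, then $a_i^Td>0$, since otherwise $Ad\le o$. Hence $b_id/a_i^Td\in C\cap H_i$. Conversely, every $x\in C\cap H_i$ lies in $\Gamma_i$ and satisfies $x^TQ_ix=-2b_ih(x)$. □

We identify $(Q,c)$ with $h$. The data then lie in the space $E$ of polynomials of degree at most two that vanish at $o$, and

$$\dim E=\binom{n+1}2+n.$$

Let $\Omega\subset E$ be the open set on which $Q$ is positive definite and $c^Tx<0$ for all $x\in C\setminus\{o\}$. For $h\in\Omega$, the vertex $o$ is a Karush–Kuhn–Tucker point and a strict local solution.

**Definition 2.1.** A *test* of order $r$ and degree $\delta\ge1$ is a pair $(M,\mathcal K)$. Here $\mathcal K$ is an arbitrary set of symmetric $r\times r$ matrices, and

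$$M(h)=P(h)/\pi(h),$$

where $\pi\not\equiv0$ and the entries of the symmetric $r\times r$ matrix $P$ are polynomials on $E$ of degree at most $\delta$. The objective $h$ *passes* the test if $M(h)\in\mathcal K$.

**Definition 2.2.** A *criterion* for $C$ at $o$ is a finite list of tests with the following property. For every $h\in\Omega$ at which no denominator vanishes, $o$ is a global solution of (1) iff $h$ passes all tests.

We denote by $N_{n,r,\delta}(m)$ the least $N$ such that every polytope in $\mathbb R^n$ given by $m$ rows has, at every vertex, a criterion with at most $N$ tests of order $r$ and degree $\delta$.

**Remark 2.1.** Conditions (2) form a criterion of order $n$ and degree one. In general, $\mathcal K$ may express copositivity on any cone, however complicated, or the existence of multipliers belonging to that one test. The matrix $M$ may involve $cc^T$, $Q^{-1}$, or Schur complements. The definition does not cover auxiliary variables shared by several tests, or tests chosen after inspecting $h$.

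**Lemma 2.2.** For $0\le p\le n$, we have $N_{n,n+1-p,\delta}(m)\le\binom mp$. This bound is achieved by copositivity conditions on polyhedral cones, with matrices linear in $(Q,c)$.

**Proof.** Every vertex lies in a face $C\cap H_J$, where $J$ consists of $p$ linearly independent rows. Write this face as $\{x_0+Zy:y\in Y\}$, with a polytope $Y\subset\mathbb R^{n-p}$. Then $h\le0$ on the face iff the quadratic form $-t^2h(x_0+Zy/t)$ in $(y,t)$ is nonnegative on the cone generated by $Y\times\{1\}$. □

Since only convex objectives are admitted, we must make sure that every vertex matters. We say that $C$ has *property* (E) if, for each vertex $v\ne o$, there is $h_v\in\Omega$ with

$$h_v(v)=0,\qquad h_v(v')<0\quad\text{for all vertices }v'\notin\{o,v\}.$$

**Lemma 2.3.** Every $C$ has a projective image with property (E) that is given by $m$ rows and has the same active sets at corresponding vertices. The vertex $o$ is kept fixed.

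**Proof.** Let $\lambda$ be a linear form that is positive on $C\setminus\{o\}$. For $\epsilon>0$, put

$$y=\psi(x)=x/(\epsilon+\lambda(x)).$$

This maps $\{\lambda>-\epsilon\}$ bijectively onto $\{\lambda<1\}$. Consider the system

$$\epsilon a_i^Ty+b_i\lambda(y)\le b_i,\qquad1\le i\le m.$$

Its slacks at $y=\psi(x)$ are $(1-\lambda(y))(b_i-a_i^Tx)$. A solution with $\lambda(y)\ge1$ would satisfy $Ay\le o$, which is impossible for bounded $C$. So the system describes $\psi(C)$, with the same active sets.

Fix a vertex $v\ne o$. Choose a linear form $\mu$ with $\mu(v)=1$ and $\mu<1$ on $C\setminus\{v\}$. Let $\rho(x)$ be the squared distance from $x$ to the line $\mathbb Rv$. For small $\eta>0$, the function

$$q(x)=\eta\rho(x)-\lambda(x)(1-\mu(x))$$

vanishes at $o$ and $v$ and is negative at all other vertices. In terms of $y=\psi(x)$, the quotient $q(x)/(\epsilon+\lambda(x))^2$ equals

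$$h(y)=\eta\rho(y)+\lambda(y)\mu(y)+\lambda(y)^2/\epsilon-\lambda(y)/\epsilon .$$

The form $\eta\rho+\lambda\mu$ is positive definite on $\ker\lambda$, because $\lambda(v)\ne0$. Hence the quadratic part of $h$ is positive definite for all small $\epsilon$. Then $h\le0$ on $\psi(C)$, so the linear part of $h$ is negative on $\psi(C)\setminus\{o\}$. Thus $h$ has the properties required for the vertex $\psi(v)$. One sufficiently small $\epsilon$ serves all vertices. □

## 3. Vertices Controlled by a Single Test

Fix a test $(M,\mathcal K)$ of order $r\le n$ and degree $\delta$. Since $M$ has fewer independent entries than $E$ has dimensions, the objective can be moved without changing $M$. We describe such motions by vector fields. Put

$$s=\dim E-\binom{r+1}2,\qquad\Delta=2\delta(n^2+n+1)+2.$$

With $D$ denoting the derivative, $\pi^2DM$ is a matrix with $\binom{r+1}2$ rows and polynomial entries of degree at most $2\delta$. Apply Cramer's rule to a largest minor that does not vanish identically. This gives $s$ polynomial vectors in the kernel, of degree at most $\delta r(r+1)$, which are linearly independent wherever that minor is nonzero.

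Multiplying these vectors by $\pi$, we obtain polynomial maps $X_1,\dots,X_s:E\to E$ with the following properties:

(i) each $X_k$ is divisible by $\pi$ and has degree at most $(\Delta-2)/2$;

(ii) $X_1[h],\dots,X_s[h]$ are linearly independent for all $h$ in a dense subset of $E$;

(iii) $M$ is constant along every integral curve of $X_k$ in $\{\pi\ne0\}$.

Note that $X_k[h]\in E$ is itself a quadratic function of $x$.

**Definition 3.1.** The *controlled set* of the test is

$$W=\{x\in\mathbb R^n:X_k[h](x)=0\text{ for all }k\text{ and all }h\in E\text{ with }h(x)=0\}.$$

Clearly, $o\in W$. When a polyhedron is described by polynomial inequalities, each facet equation divides one of the polynomials (Ref. 7). The next lemma is a counterpart of this fact for tests.

**Lemma 3.1.** Let $C$ have property (E), and let $W_1,\dots,W_N$ be the controlled sets of the tests of a criterion of order $r\le n$. Then every vertex lies in some $W_j$.

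**Proof.** Suppose that the vertex $v\ne o$ lies in none of them. Let $\Pi=\{h\in E:h(v)=0\}$. Each test $j$ then has a vector field $X^j$ for which the polynomial $h\mapsto X^j[h](v)$ does not vanish identically on $\Pi$. Choose $h_*\in\Pi$ near $h_v$ at which none of these polynomials vanishes. By (i), no denominator vanishes at $h_*$.

Hence $h_*$ has a neighborhood $\mathcal U\subset\Omega$ on which all tests are defined, and on which $o$ is a global solution iff $h(v)\le0$.

Each $X^j$ is transversal to $\Pi$ at $h_*$. By the implicit function theorem, every $h$ sufficiently near $h_*$ is joined within $\mathcal U$ to a point $h^j\in\Pi$ by an integral curve of $X^j$. The objective $h^j$ passes all tests, so (iii) gives

$$M_j(h)=M_j(h^j)\in\mathcal K_j,\qquad1\le j\le N.$$

Thus every $h$ near $h_*$ passes all tests, including those $h$ with $h(v)>0$. This is a contradiction. In particular $N\ge1$, so $o$ is covered as well. □

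**Lemma 3.2.** The controlled set $W$ has the following properties.

(a) It is the common zero set of polynomials of degree at most $\Delta$.

(b) If $2\le r\le n$, it contains no affine subspace of dimension $r$.

(c) If $r=n\ge4$, it contains at most one hyperplane.

**Proof.**

(a) For $x\ne o$, the elements of $E$ that vanish at $x$ are exactly those of the form $h_1(x)h_2-h_2(x)h_1$, with $h_1,h_2\in E$. So $W$ is the common zero set of the polynomials

$$x\mapsto X_k[h_1(x)h_2-h_2(x)h_1](x),$$

all of which also vanish at $o$. By (i), their degree is at most $\Delta$.

(b) Suppose that $F\subset W$ is an affine subspace of dimension $r$. Take a linear form $\ell$ that is not constant on $F$. For large $t$, the strictly convex function $h(x)=\|x\|^2+t\ell(x)$ is negative somewhere on $F$. By (ii), we may perturb $h$ in $E$ so that, in addition, the span $L$ of the $X_k[h]$ has dimension $s$.

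In suitable affine coordinates on $F$, we have $h|_F=\beta(\|y\|^2-1)$ with $\beta>0$. Every $g\in L$ vanishes on the sphere $\|y\|=1$, because $F\subset W$. Comparing $y$ with $-y$ shows that $g|_F$ has no linear term. Its quadratic part is then constant on the sphere. Therefore,

$$g|_F\in\mathbb R\,h|_F,\qquad\text{for all }g\in L.\tag{3}$$

It follows that the restrictions to $F$ of the elements of $E$ form a space of dimension at most

$$\dim E-s+1=\binom{r+1}2+1.$$

But $E$ has codimension one among all polynomials of degree at most two, so this dimension is at least $\binom{r+2}2-1$. Hence $r\le1$, a contradiction.

(c) Suppose that $W$ contains two distinct hyperplanes. Choose $\ell$ nonconstant on both, and proceed as in (b). Then (3) holds on both hyperplanes for the same $h$. The two proportionality factors define a linear map $L\to\mathbb R^2$. A member of its kernel vanishes on both hyperplanes, so it is a scalar multiple of the product of their equations. Thus $n=s=\dim L\le3$, a contradiction. □

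## 4. Lower Bounds for General Criteria

We first construct polyhedra with prescribed active sets. For $p=2$, the following lemma is a dual variant of the construction of Dobbins and Lee (Ref. 6). The idea of squaring the equation of a curve and then perturbing is taken from there. Quadratic lifts of grids also appear in Ref. 8.

**Lemma 4.1.** Let $p\ge1$ and $n\ge3p-1$, and let $V\subset\mathbb R^2$ be finite. There is a system of linear inequalities in $\mathbb R^n$, with rows indexed by $V$, that has the following property. If the graph of a polynomial of degree less than $p$ meets $V$ in at least $n$ points, then this intersection is the active set of a vertex.

**Proof.** The unknowns are the $n$ coefficients of three univariate polynomials $f,g,w$, with

$$\deg f<p,\qquad\deg g<2p-1,\qquad\deg w<n-3p+1.$$

Here $w=0$ if $n=3p-1$. For a parameter $\eta>0$, the row belonging to $(u,y)\in V$ is

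$$y^2-2yf(u)+g(u)+\eta u^{2p-1}(y-f(u))+u^{3p-1}w(u)\ge0.\tag{4}$$

Let $f_0$ be one of the finitely many polynomials in the statement. At $(f,g,w)=(f_0,f_0^2,0)$, the left-hand side of (4) equals

$$(y-f_0(u))\,(y-f_0(u)+\eta u^{2p-1}).$$

For small $\eta$, this is zero on the graph of $f_0$ and positive at the other points of $V$.

It remains to show that the active rows have rank $n$. Suppose that their linear parts vanish at $(f,g,w)$. Then the polynomial

$$(g-2f_0f)-\eta u^{2p-1}f+u^{3p-1}w$$

has degree less than $n$ and at least $n$ roots, so it is zero. Its three summands occupy disjoint ranges of degrees. Hence $f=0$ and $w=0$, and then $g=0$. □

Distinct sets form a *sunflower* with *kernel* $J$ if any two of them intersect exactly in $J$. By the Erdős–Rado lemma (Ref. 9), any family of more than $n!(\tau-1)^n$ sets of size $n$ contains a sunflower with $\tau$ members. From now on, we put

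$$\tau=\binom{n+\Delta}n .$$

**Lemma 4.2.** Let $\mathcal B$ be a nonempty family of active sets of vertices of a polyhedron in $\mathbb R^n$ given by $m-1$ rows. Then there is a polytope with interior points and with vertex $o$, whose $m$ rows carry the old indices and one new index, such that:

(a) every vertex has exactly $n$ active rows, and every $B\in\mathcal B$ contains the active set of a vertex;

(b) property (E) holds;

(c) if the active sets of $\tau$ vertices form a sunflower with kernel $J$, then every polynomial of degree at most $\Delta$ that vanishes at these vertices vanishes on $H_J$.

**Proof.** Add the row $-\sum_ia_i^Tx\le\beta$, with $\beta$ so large that it holds strictly at all vertices. The old rows have rank $n$, so the feasible set becomes bounded. Next, increase the right-hand sides by small generic positive amounts. Then there are interior points, and every vertex has exactly $n$ active rows.

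Let $B\in\mathcal B$ belong to the old vertex $v$. The relaxed rows in $B$ have rank $n$ and define a nonempty polyhedron, which therefore has a vertex. This vertex is close to $v$, so the rows outside $B$ hold strictly there. This proves (a).

Move any vertex to $o$ and apply Lemma 2.3 to obtain (b).

Both properties survive a small change of $b$, followed by the translation that returns the distinguished vertex to $o$. Indeed, by nondegeneracy the active sets stay the same and the vertices move continuously. Each $h_v$ then needs only a small linear correction.

Now fix a sunflower as in (c), and fix $b_i$ for $i\in J$. Outside $J$, the $\tau$ active sets are disjoint. Their right-hand sides therefore parametrize the $\tau$-tuple of basic solutions by an affine bijection onto $(H_J)^\tau$. The polynomials of degree at most $\Delta$ on $H_J$ form a space of dimension at most $\tau$. So, for almost every $\tau$-tuple, no nonzero member of this space vanishes at all its points. By Fubini's theorem, and since there are finitely many sunflowers, (c) holds for almost every small change of $b$. □

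We can now compare the order of the tests with their number.

**Theorem 4.1.** For each $n\ge2$, there is $\kappa_n>0$ such that, for all $1\le p\le(n+1)/3$, $\delta\ge1$, and $m\ge4n$,

$$\kappa_n\,\delta^{-n^2}m^p\le N_{n,n+1-p,\delta}(m)\le\binom mp .$$

**Proof.** The upper bound is Lemma 2.2. For the lower bound, put $r=n+1-p$, so that $2\le r\le n$. Let

$$K=\lfloor(m-1)/n\rfloor-1\ge m/(2n),$$

and let $V$ be a set of $m-1$ points containing $\{1,\dots,n\}\times\{0,\dots,K\}$.

Consider the polynomials of degree less than $p$ with integer coefficients in $[0,K/(pn^{p-1})]$. There are at least $(m/(2pn^p))^p$ of them. Each graph contains at least $n$ points of $V$, and two graphs share fewer than $p$ points. Lemmas 4.1 and 4.2 give a polytope with at least that many vertices whose active sets have size $n$ and pairwise share fewer than $p$ rows.

Suppose that a controlled set $W$ contains more than $n!\tau^n$ of these vertices. Then $\tau$ of their active sets form a sunflower, and its kernel satisfies $|J|\le p-1$. By Lemmas 3.2(a) and 4.2(c), $W$ contains $H_J$. But $\dim H_J\ge n-p+1=r$, which contradicts Lemma 3.2(b).

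By Lemma 3.1, every criterion therefore has at least

$$(m/(2pn^p))^p\big/(n!\,\tau^n)$$

tests. Finally, $\tau^n\le(\Delta+1)^{n^2}$, and $\Delta+1\le(2n^2+2n+5)\delta$. □

For $p=1$, the order used in Ref. 1, the leading constant can also be determined.

**Theorem 4.2.** For fixed $n\ge5$ and $\delta\ge1$,

$$\lim_{m\to\infty}N_{n,n,\delta}(m)/m=1.$$

The lower bound holds for polytopes all of whose vertices are nondegenerate.

**Proof.** Lemma 2.2 gives $N_{n,n,\delta}(m)\le m$. We prove the lower bound in three steps.

*Step 1. The polytope.* This step follows Ref. 6; the planar projection goes back to Füredi (Ref. 10).

A combinatorial line in $\{1,\dots,n\}^t$ consists of the $n$ points obtained by letting a nonempty set of coordinates run simultaneously through $1,\dots,n$, while the others stay fixed. Let $\epsilon>0$. By the density Hales–Jewett theorem (Ref. 11), there is $t=t(n,\epsilon)$ such that every subset with at least $\epsilon n^t$ points contains a combinatorial line.

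For $m>n^t$, take $m-1$ points of $\{1,\dots,n\}^t\times\mathbb N$ that form full layers and at most one incomplete layer. Map them to the plane by a generic linear map, and call the image $V$. The first coordinates are then distinct, and noncollinear triples remain noncollinear. Thus each combinatorial line of a full layer becomes the intersection of $V$ with the graph of an affine function.

Apply Lemma 4.1 with $p=2$, and then Lemma 4.2. For the resulting polytope,

$$|S'|\le\epsilon m+n^t,\quad\text{if the set }S'\text{ of rows contains the active set of no vertex.}\tag{5}$$

*Step 2. Covering by pairs.* Take a criterion with $N\le m$ tests and controlled sets $W_1,\dots,W_N$. Let $R$ consist of the rows $i$ that are active at some vertex and satisfy $H_i\subset W_j$ for some $j$. By nondegeneracy, these rows define distinct hyperplanes. Lemma 3.2(c) gives $|R|\le N$. So the set $S$ of the remaining rows has at least $m-N$ elements.

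Let $\mathcal B_j$ be the family of those active sets of vertices in $W_j$ that are contained in $S$. It has no sunflower with $\tau$ members and a kernel of size at most one. Indeed, by Lemmas 3.2(a) and 4.2(c), an empty kernel would give $W_j=\mathbb R^n$, contrary to Lemma 3.2(b). A kernel $\{i\}$ would give $i\in R$, contrary to $i\in S$.

Hence a maximal subfamily of pairwise disjoint members of $\mathcal B_j$ has fewer than $\tau$ members. Its union has fewer than $n\tau$ rows and meets every member of $\mathcal B_j$. For each row $i$ in this union, apply the same argument to the sets $B\setminus\{i\}$ with $i\in B\in\mathcal B_j$. We obtain at most $(n\tau)^2$ pairs of rows in $S$ such that every member of $\mathcal B_j$ contains one of them.

*Step 3. Counting.* The pairs for all $j$ form a graph on $S$ with at most $(n\tau)^2m$ edges. By Turán's theorem, it has an independent set $S'$ with

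$$|S'|\ge\frac{|S|^2}{|S|+2(n\tau)^2m}\ge\frac{(m-N)^2}{3(n\tau)^2m}.$$

By Lemma 3.1, the active set of any vertex, if contained in $S$, belongs to some $\mathcal B_j$ and therefore contains an edge. So (5) applies to $S'$, and

$$(1-N/m)^2\le3(n\tau)^2(\epsilon+n^t/m).$$

The number $\tau$ depends only on $n$ and $\delta$. Let $m\to\infty$, and then $\epsilon\to0$. □

**Example 4.1.** In $\mathbb R^5$, the growth is now determined for every order. For fixed $\delta$,

$$N_{5,r,\delta}(m)=\begin{cases}1,&r\ge6,\\(1-o(1))m,&r=5,\\ \Theta(m^2),&1\le r\le4.\end{cases}$$

The lower bound in the last line is Theorem 4.1 with $p=2$, since smaller matrices can be padded with zeros. The upper bound comes from checking $h(v)\le0$ at each of the $O(m^2)$ vertices (Ref. 12). In the worst case, tests of order four thus save at most a constant factor over enumerating all vertices.

**Remark 4.1.** Some bound on the degree is indispensable. By the Bröcker–Scheiderer theorem (see Ref. 13), a subset of $\mathbb R^d$ given by finitely many nonstrict polynomial inequalities can be given by $d(d+1)/2$ such inequalities. Apply this in $E$ to the inequalities $h(v)\le0$. The result is a criterion of order one whose length does not depend on $m$.

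## 5. Deleting Conditions from Danninger's Criterion

For conditions (2) themselves, we can estimate the second-order term. Let $\sigma(C)$ be the least size of a set of nonbinding rows whose conditions (2) imply global optimality for every convex objective having $o$ as a Karush–Kuhn–Tucker point. Let $\sigma_n(m)$ be the maximum of $\sigma(C)$ over all polytopes in $\mathbb R^n$ with $m$ rows and all choices of the vertex. Put $\sigma(m)=\max_n\sigma_n(m)$.

We use McMullen's upper bound theorem (Ref. 12). Among the $d$-polytopes with $k$ facets, the dual cyclic polytope has the most faces of every dimension. It is simple, and its number of vertices is

$$U(d,k)=\binom{k-\lceil d/2\rceil}{\lfloor d/2\rfloor}+\binom{k-\lfloor d/2\rfloor-1}{\lceil d/2\rceil-1}.$$

Let $\varphi=(1+\sqrt5)/2$. Expanding $(\varphi^{-2}+\varphi^{-1})^i=1$ gives $\binom ij\le\varphi^{i+j}$. Hence

$$U(d,k)\le2\varphi^k,\qquad U(d,k)\le2k^{\lfloor d/2\rfloor}.\tag{6}$$

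**Lemma 5.1.** If $3\le n\le k<m$ and $U(n-1,k)\ge m-k$, then $\sigma_n(m)\ge m-k$.

**Proof.** Take a pyramid with apex $o$ over the dual cyclic $(n-1)$-polytope with $k$ facets. Remove $m-k-1$ vertices of the base by disjoint shallow cuts. There are now $m$ rows, of which $m-k$ are nonbinding.

Each nonbinding row $i$ is the only nonbinding active row at some vertex $v$. For a cut, take the end of the edge from $o$ that it shortens. For the base, take a vertex that was not removed. By Lemma 2.3, we may also assume property (E).

For small $t>0$, the objective $h_v(x)+t\,v^Tx$ lies in $\Omega$, and $v$ is the only vertex at which it is positive. By Lemma 2.1, it satisfies all conditions (2) except that of row $i$. So this condition cannot be deleted. □

The converse estimate uses random selection with deletion; compare the transversal bounds in Refs. 4–5.

**Lemma 5.2.** Let $\gamma_j$ be the number of $j$-dimensional faces of $\Gamma$. For $0\le\theta\le1$,

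$$m-\sigma(C)\ge\theta m-2\sum_{j=1}^n\gamma_j\,m^{\lfloor j/2\rfloor}\theta^j.\tag{7}$$

**Proof.** A vertex $v\ne o$ lies in the relative interior of a face $G$ of $\Gamma$, of some dimension $j\ge1$. The binding rows active at $v$ have rank $n-j$, so at least $j$ nonbinding rows are active at $v$. Moreover, $v$ is a vertex of the $j$-polytope $C\cap G$. By (6), this polytope has at most $2m^{\lfloor j/2\rfloor}$ vertices.

Mark each nonbinding row independently with probability $\theta$. Then, for each vertex $v\ne o$ all of whose nonbinding active rows are marked, remove one of these marks. Afterward, every vertex other than $o$ has an unmarked nonbinding active row. By Lemma 2.1, the conditions of the unmarked rows suffice.

With $k=|I(o)|$, the expected number of rows that are binding or initially marked is $k+\theta(m-k)\ge\theta m$. The expected number of removed marks is at most the subtracted term in (7). □

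**Theorem 5.1.**

(a) As $m\to\infty$,

$$\sigma(m)=m-\log_\varphi m+O(\log\log m).$$

(b) Fix $n\ge5$ and put $e=\lfloor(n-1)/2\rfloor$. There are $\kappa,\kappa'>0$, depending only on $n$, such that for all large $m$,

$$\kappa\,m^{1/(e+1)}\le m-\sigma_n(m)\le\kappa'm^{1/e}.$$

**Proof.** We begin with the examples. The sum $\sum_j\binom{k-j}j$ is a Fibonacci number and is at least $\varphi^{k-1}$. So, for large $k$, some $j$ with $2\le2j<k$ satisfies

$$U(2j,k)\ge\binom{k-j}j\ge\varphi^{k-1}/k.$$

Lemma 5.1 thus applies with $n=2j+1$ and $k=\log_\varphi m+O(\log\log m)$. For fixed $n$, we have $U(n-1,k)=\Theta(k^e)$, and the lemma applies with $k=O(m^{1/e})$.

For the opposite inequalities, let $C$ be arbitrary and put $k=|I(o)|\ge n$. The case $n=1$ is trivial. Only nonbinding rows carry conditions, so $m-\sigma(C)\ge k$. The upper bound theorem, applied to a cross section of $\Gamma$, gives the first of the estimates

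$$\gamma_j\le\binom{n-1}{j-1}U(n-1,k),\qquad\gamma_j\le k^{n-j}.\tag{8}$$

The second holds because a $j$-face of $\Gamma$ is determined by $n-j$ binding rows.

(a) Put $z=\log_\varphi m$. If $\varphi^k\ge m/z^3$, then $m-\sigma(C)\ge k\ge z-3\log_\varphi z$.

Otherwise $k\le z$, and (6) and (8) give $\gamma_j\le2z^{j-4}m$. Take $\theta=z/m$. The $j$th subtracted term in (7) is then at most

$$4z^{2j-4}m^{1-\lceil j/2\rceil}.$$

This is at most $4$ for $j\le2$, and at most $4(z^2/\sqrt m)^{j-2}$ for $j\ge3$. Hence $m-\sigma(C)\ge z-O(1)$, uniformly in $n$.

(b) Put $z=m^{1/(e+1)}$. If $k\ge z$, we are done. Otherwise take $\theta=\epsilon z^{-e}$ with $0<\epsilon\le1$, so that $\theta m=\epsilon z$.

By the first estimate in (8), the terms $j=1,2,3$ in (7) are $O(1)$, $O(\epsilon^2z)$, and $O(1)$, respectively. For $j\ge4$, use the second estimate and $n\le2e+2$. The $j$th term is at most

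$$2z^{\,n-j+(e+1)j/2-ej}\le2z^{(e+1)(2-j/2)}\le2.$$

Thus $m-\sigma(C)\ge\epsilon z-O(\epsilon^2z+1)$, with constants depending only on $n$. A small fixed $\epsilon$ completes the proof. □

The examples behind Theorem 5.1 have a degenerate vertex at $o$. At nondegenerate vertices, Theorem 4.2 shows that $(1-o(1))m$ of conditions (2) may still be needed for each fixed $n\ge5$.

Some cases are not settled here. The two exponents in Theorem 5.1(b) differ, and Theorem 4.2 does not cover $n=4$. For $(n+1)/3<p\le n$, our results place the growth exponent of $N_{n,n+1-p,\delta}(m)$ only between $\lfloor(n+1)/3\rfloor$ and $\min\{p,\lfloor n/2\rfloor\}$.
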